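\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vpsi}{\boldsymbol{\psi}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Symmetry in Lasso Screening from One Change of Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary screening speeds up the lasso by discarding features before the
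solver is run. A common test maximizes the inner product with a feature over
a ball cut by half spaces. Wang and Ramadge proved that, once the ball is
centered, the maximum for a unit norm feature is determined by its projection
onto the span of the half space normals. We give a four sentence proof. In
suitable coordinates, the problems posed by two features with the same
projection differ only in the sign of one variable. The argument needs no
group or quotient space, no inequality such as Cauchy--Schwarz, and no
duality, and it solves no optimization problem along the way.
\end{abstract}

\section{Introduction}

Given a dictionary $B=[\vb_1,\dots,\vb_p]\in\R^{n\times p}$ and a target
$\vx\in\R^n$, the lasso \cite{Tib} finds a sparse representation of $\vx$ by
solving
\begin{equation}\label{eq:lasso}
\min_{\vw\in\R^p}\quad \tfrac12\|\vx-B\vw\|_2^2+\lambda\|\vw\|_1 .
\end{equation}
Screening \cite{EG,Survey} shrinks this problem by removing features that are
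certain to receive zero weight. One encloses the dual solution in a compact
region $\RR$ and evaluates
\begin{equation}\label{eq:mu}
\mu(\vb)=\max_{\vth\in\RR}\ \vth^T\vb .
\end{equation}
The feature $\vb_i$ can be removed when $\mu(\vb_i)$ and $\mu(-\vb_i)$ are
both below $1$. Usually $\RR$ is a ball cut by $m$ half spaces. Tests with
$m=1$ are studied in \cite{Dome,Tran}, and tests with $m=2$ in
\cite{THT,Survey}.

For general $m$, Wang and Ramadge \cite[Theorem~1]{WR} showed that the
centered form of \eqref{eq:mu} sees a unit norm feature only through its
projection onto the span $\cN$ of the normals. They introduce the group of
orthogonal maps fixing $\cN$, show that it preserves the feasible set, pass
to its orbits, and identify the orbits by matching two orthonormal bases.
This route runs through five lemmas and a proposition.

The shortest earlier argument we know is an orthogonal decomposition. It is
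indicated in \cite[\S4.1]{Survey} and carried out in \cite[\S6]{WR}, where it
comes after the theorem but does not depend on it. One splits both the
variable and the feature along $\cN$ and $\cN^\perp$, and rewrites the problem
as two nested maximizations. The inner one is solved by the Cauchy--Schwarz
inequality and its equality case. Pythagoras' theorem then eliminates the
residual of the feature, and the result is read off from the formula obtained.
The theorem can also be read off from the Lagrangian dual, at the price of
invoking strong duality.

This paper shows that none of this computation is needed. We compare two
features directly, and fit the coordinates to their \emph{difference} rather
than to $\cN$. Their two problems are then identical up to the sign of one
variable. The idea of using a symmetry that fixes the normals is due to
\cite{WR}. The sign change is the classical reflection exchanging two vectors
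of equal length, familiar from Householder's work \cite{House}. Such a
reflection appears in \cite[\S3]{WR} in another role: it exchanges two
normals, as an example of a symmetry outside the group used there. Our
contribution is the observation that this one map, applied to two features,
is the entire proof.

\section{Core Problem}

Let $\RR$ be the set of $\vth\in\R^n$ with $\|\vth-\vq\|_2\le r$ and
$\vn_k^T\vth\le c_k$, $k=1,\dots,m$, where $r>0$. We take $\RR$ to be
nonempty, as it must be for \eqref{eq:mu} to be defined. Putting
$\vth=\vq+r\vz$ and $\psi_k=(\vn_k^T\vq-c_k)/r$ gives
$\mu(\vb)=\vq^T\vb+r\bmu(\vb)$, with
\begin{equation}\label{eq:core}
\begin{split}
\bmu(\vb)=\max_{\vz\in\R^n}&\quad \vz^T\vb\\
\text{s.t.}&\quad \vz^T\vz\le 1\\
&\quad \vn_k^T\vz+\psi_k\le 0,\quad k=1,\dots,m.
\end{split}
\end{equation}
This is the core problem of \cite{WR}. It is stated through inner products
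alone, so it reads the same in every orthonormal coordinate system.

Write $\cN=\operatorname{span}\{\vn_1,\dots,\vn_m\}$, and write
$\widehat{\vb}$ for the orthogonal projection of $\vb$ onto $\cN$. The normals
may be linearly dependent, and the $\psi_k$ may have either sign.

\section{The Invariance of $\bmu$ Under a Change of Sign}

The whole argument is the following comparison of two features.

\begin{proposition}\label{pro:sign}
If $\|\va\|_2=\|\vb\|_2$ and $\va-\vb\perp\cN$, then $\bmu(\va)=\bmu(\vb)$.
\end{proposition}

\begin{proof}
Assume $\va\neq\vb$, and use orthonormal coordinates whose first axis is
parallel to $\va-\vb$. Then $\va$ and $\vb$ differ only in their first
coordinate, so equality of their norms forces $a_1=-b_1$. Each $\vn_k$ is
orthogonal to the first axis, so $z_1$ enters the constraints of
\eqref{eq:core} only through $z_1^2$. Hence the substitution
$z_1\mapsto-z_1$ leaves the constraints unchanged and turns the objective
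$\vz^T\va$ into $\vz^T\vb$.
\end{proof}

The theorem of Wang and Ramadge is the unit norm case, reworded.

\begin{theorem}\label{thm:main}
For some function $g\colon\cN\to\R$, the identity
$\bmu(\vb)=g(\widehat{\vb})$ holds for all $\vb\in\R^n$ with $\|\vb\|_2=1$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pro:sign}, all unit vectors with a given projection
$\vv\in\cN$ share one value of $\bmu$. Let $g(\vv)$ be that value, or $0$ if
there is no such unit vector.
\end{proof}

The version in coordinates, \cite[Corollary~1]{WR}, follows in the same way.

\begin{corollary}
If the columns of $V\in\R^{n\times\ell}$ span $\cN$, then for some
$h\colon\R^\ell\to\R$ we have $\bmu(\vb)=h(V^T\vb)$ whenever $\|\vb\|_2=1$.
\end{corollary}

\begin{proof}
The equation $V^T\va=V^T\vb$ says that $\va-\vb\perp\cN$. So by
Proposition~\ref{pro:sign}, unit vectors with the same image under $V^T$
share one value of $\bmu$, and $h$ is defined as $g$ was.
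\end{proof}

The proof of Proposition~\ref{pro:sign} matches the two problems point by
point, so it also carries the maximizers of one to those of the other. It
uses neither convexity nor the form of the objective as a function of
$\vz^T\vb$. The same four sentences therefore apply to the supremum of any
function of $\vz^T\vb$, under any constraints on $\|\vz\|_2$ and
$\vn_1^T\vz,\dots,\vn_m^T\vz$.

\section{The Simplified Problem}

The proof of Theorem~\ref{thm:main} is complete. To \emph{evaluate} $g$, one
uses the low dimensional problems of \cite[\S6]{WR}. For completeness we
recover them here, without the KKT conditions or the assumption
$\vb\notin\cN$ used there.

Let $d=\dim\cN\le m$, and let $V\in\R^{n\times d}$ have orthonormal columns
spanning $\cN$. Put $N=[\vn_1,\dots,\vn_m]$, $A=N^TV$ and
$\vpsi=(\psi_1,\dots,\psi_m)^T$. For a unit vector $\vb$, set $\vt=V^T\vb$ and
$\kappa=\sqrt{1-\|\vt\|_2^2}$. We claim that
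\begin{equation}\label{eq:small}
\begin{split}
\bmu(\vb)=\max_{\vy\in\R^d,\ s\in\R}&\quad \vy^T\vt+s\kappa\\
\text{s.t.}&\quad \vy^T\vy+s^2\le1\\
&\quad A\vy+\vpsi\le\vzero .
\end{split}
\end{equation}
If $d=n$, then $\kappa=0$, we may take $s=0$, and \eqref{eq:small} is
\eqref{eq:core} with $\vz=V\vy$. Otherwise fix a unit vector $\vu\perp\cN$.
Proposition~\ref{pro:sign} lets us replace $\vb$ by $V\vt+\kappa\vu$. Since
$[V\ \vu]$ has orthonormal columns and $N^T=AV^T$, the maps
\[
\vz\mapsto(V^T\vz,\ \vu^T\vz)
\qquad\text{and}\qquad
(\vy,s)\mapsto V\vy+s\vu
\]
send feasible points of each problem to feasible points of the other with the
same objective value. This proves \eqref{eq:small}.

As $\kappa\ge0$, it is optimal to take $s$ as large as possible. That leaves a
problem in $d$ variables:
\begin{equation}
\bmu(\vb)=\max\Big\{\vy^T\vt+\kappa\sqrt{1-\|\vy\|_2^2}\ \colon\
\|\vy\|_2\le1,\ A\vy+\vpsi\le\vzero\Big\}.
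\end{equation}

\section{Conclusion}

We gave a short proof of the theorem of Wang and Ramadge on screening with a
ball and $m$ half spaces. Two unit norm features with the same projection
onto the span of the normals are mirror images, and the feasible set is
symmetric in the same mirror. This accounts for the theorem without describing
the orbits of a symmetry group and without solving any part of the
optimization problem.

\end{document}
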